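# Exploration without Approximating the Bonuses: Polynomial-Time Policy Optimization under Reward-Only Transfer Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a good sampling distribution, policy optimization only needs features that approximate the value functions of the reward. The algorithms that build such a distribution themselves, PC-PG and COPOE, also need the features to approximate the value functions of their exploration bonuses. Whether this can be avoided efficiently has been open even when the action-value function of every policy is exactly linear. In that setting, the known online algorithms are computationally inefficient or rely on a classification oracle.

We give an algorithm, CAPE, that explores in polynomial time under an assumption on the true reward alone. The assumption only has to hold along a comparator policy and its deviations at near-ties. As a special case we obtain, to our knowledge, the first polynomial-time algorithm for online reinforcement learning under linear $Q^\pi$-realizability. The main tool is a certificate, computed by least squares, that produces bonuses whose value functions are combinations of value functions of the true reward.

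## 1 Introduction

Policy optimization with Monte Carlo critics asks little of its features. Suppose the learner can sample from a distribution that covers a good policy. It is then enough that action-value functions fitted on this distribution remain accurate on the states of that policy. This is the *transfer error* condition of Agarwal et al. (2021). PC-PG (Agarwal et al., 2020) and COPOE (Zanette et al., 2021) construct the distribution by optimizing exploration bonuses. Accordingly, their transfer error is defined for the reward *plus the bonus*.

This is a substantial extra requirement. Consider two states with equal features that lead to two different but equally valuable next states. No value function of the task separates them, but a bonus on one of the next states does. Features that suffice for the task therefore need not predict the bonuses. Can a learner explore efficiently when only the value functions of the true reward can be approximated?

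The question has remained open even when the approximation is exact everywhere, a condition known as linear $Q^\pi$-realizability. Polynomial-time algorithms exist with a simulator (Lattimore et al., 2020; Yin et al., 2022). Du et al. (2020) listed the online case as an open problem. Weisz et al. (2023) proved that polynomially many episodes suffice, using a computationally inefficient algorithm. Mhammedi (2024) reduced the problem to cost-sensitive classification, which gives polynomial time for constant dimension.

Weisz et al. observed that a bonus has linear value functions if it vanishes on states where the action does not matter. The obstacle is to recognize those states. Whether an action matters depends on rewards that the learner has not yet found.

We present CAPE (*Certified Anchors for Policy Exploration*), which overcomes this obstacle with three ideas.

- **Certifying that an action matters.** For each state we compute an ellipsoid that summarizes how the choice of action moves future features. If the ellipsoid contains the feature difference of one future state where the action matters, then the action matters at the present state too. This conclusion holds without knowing any value function.
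- **Random anchors.** One such future state, which we call an anchor, certifies an inverse polynomial fraction of the states we need. An anchor drawn from the current cover is suitable with inverse polynomial probability, so we can simply try many.
- **Localizing the assumption.** Further anchors identify states where regression can be trusted. This lets the rest of the environment be misspecified.

**Theorem 1 (Informal).** *Suppose the action-value function of every policy is linear in known $d$-dimensional features, with parameters of norm at most $W$. Then CAPE finds an $\epsilon$-optimal policy with probability $1-\delta$, using $\mathrm{poly}(d,H,A,W,1/\epsilon,\log(1/\delta))$ episodes and arithmetic operations. Here $H$ is the horizon and $A$ is the number of actions.*

The algorithm uses no simulator, coverage assumption or optimization oracle. Theorem 3 gives the general result under transfer error. The polynomial has large degree, and we make no attempt to reduce it.

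## 2 Preliminaries

We consider an episodic MDP with disjoint countable state sets $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$ of size $A\ge2$, a fixed initial distribution, and rewards in $[0,1/H]$. On visiting $s$, the learner sees the features $\phi(s,a)\in\mathbb R^d$ of all actions. We assume $\|\phi(s,a)\|_2=1$.

Policies are Markov and may be randomized. The uniform policy is $\mathsf u$. We write $Q_h^\pi\in[0,1]$ for action values, $V^\pi$ for the expected return, and $d_h^\pi$ for the law of $(s_h,a_h)$. Let $q(s,\pi)=\mathbb E_{a\sim\pi(s)}q(s,a)$. For a function $f$ on $\mathcal S_h$ and $j<h$, define
$$P_j^\pi f(s,a)=\mathbb E_\pi[f(s_h)\mid s_j=s,\ a_j=a].$$
For a measure $\rho$ we write $\rho(f)=\int f\,d\rho$, and we use the same symbol for its state marginal. Finally, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$.

## 3 Algorithm

CAPE keeps the two-loop design of PC-PG and COPOE. The outer loop grows a policy cover. The inner loop looks for a policy that reaches states the cover misses. All parameters are listed in Appendix A.

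**Algorithm 1: CAPE**

1. Initialize the list $\Pi=(\mathsf u)$.
2. For $h=1,\dots,H$:
   - (a) Compute $\Sigma_h$ and $\mathcal K_h$ by (1).
   - (b) Run Algorithm 3 independently $J$ times, and execute each resulting candidate for $n$ episodes.
   - (c) If some candidate has $s_h\notin\mathcal K_h$ in at least a fraction $2\omega$ of its episodes, append one such candidate to $\Pi$ and return to (a). Abort if $|\Pi|$ reaches $M$.
   - (d) Otherwise freeze $\Pi_h=\Pi$, $\rho_h$, $\Sigma_h$ and $\mathcal K_h$.
3. Return the output of OPTIMIZE for the true reward.

### 3.1 CAPE: Outer loop

**Policy cover.** Every policy added for level $h$ is uniform from level $h$ onward. The cover at level $h$ is the measure $\rho_h=\sum_{\pi\in\Pi}d_h^\pi$, which has mass $|\Pi|$. We sample from it by running a random member of $\Pi$.

**Known states.** From $n$ fresh samples $\phi_1,\dots,\phi_n$ of the level-$h$ feature under the cover, set
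$$\Sigma_h=\lambda I+\frac{|\Pi|}{n}\sum_{t}\phi_t\phi_t^\top,\qquad \mathcal K_h=\Big\{s\in\mathcal S_h:\max_a\|\phi(s,a)\|_{\Sigma_h^{-1}}\le1\Big\}.\tag{1}$$

### 3.2 CAPE: Inner loop

**Optimizing with Monte Carlo critics.** OPTIMIZE is policy search by dynamic programming (Bagnell et al., 2003). Given a reward $b:\mathcal S_j\to[0,1]$, it makes its output $\hat\pi$ uniform from level $j$ onward. It then treats the levels $i=j-1,\dots,1$ in turn.

At level $i$ it collects $n$ episodes. Each follows a random member of $\Pi_i$ through $(s_i,a_i)$ and follows $\hat\pi$ afterward. With $\phi_t=\phi(s_i,a_i)$ and return $Y_t=b(s_j)$ in episode $t$, it computes
$$\hat w_i=\Sigma_i^{-1}\frac{|\Pi_i|}{n}\sum_t\phi_tY_t.$$
The policy $\hat\pi$ is greedy for $\phi^\top\hat w_i$ on $\mathcal K_i$ and uniform elsewhere. For the true reward, we take $j=H+1$ and let $Y_t$ be the total reward from level $i$ onward.

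**Trusted states.** For an anchor $s_0\in\mathcal S_h$ and actions $a,a'$, let $T_h(s_0;a,a')$ be the set of $s\in\mathcal S_h$ such that
$$\|\phi(s,c)\|_{\Sigma_h^{-1}}\le K\quad\text{and}\quad|\phi(s_0,c)^\top\Sigma_h^{-1}\phi(s,c)|\ge\tau\qquad\text{for both }c\in\{a,a'\}.$$
A regression error at such a state would change the prediction at $s_0$. So if predictions at $s_0$ are reliable, those at $s$ are reliable too.

**The certificate.** Fix levels $j<h$, a target set $U\subseteq\mathcal S_h$, actions $a,a'$ for level $j$, and actions $e,e'$ for level $h$. For $z\in\mathcal S_h$, let
$$\psi(z)=\tfrac12\big(\phi(z,e)-\phi(z,e')\big).$$
Run $n$ episodes with random members of $\Pi_j$. In episode $t$, record the level-$j$ feature $\phi_t$ and the level-$h$ state $z_t$. For $s\in\mathcal S_j$ and a scalar, vector or matrix valued function $F$, define
$$\hat\nu_s(F)=\frac{|\Pi_j|}{n}\sum_t\big(\phi(s,a)-\phi(s,a')\big)^\top\Sigma_j^{-1}\phi_t\;\mathbf 1_U(z_t)F(z_t).\tag{2}$$
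This is the least-squares estimate of how the mean of $\mathbf 1_UF$ changes when $a$ replaces $a'$ at $s$. For most functions $F$ the estimate can be wrong.

**Algorithm 2: Certificate at $s$**

1. Set $\Gamma=\lambda I$.
2. Factor $\Gamma^{-1}=R^\top R$ and let $y(z)=R\psi(z)$. For each $\iota=(i,k,l)\in[d]^3$, define
$$g_\iota=\frac{y_i\,\psi_k\psi_l}{1+\|y\|^2},\qquad u_\iota=\hat\nu_s(\psi\, g_\iota)\in\mathbb R^d.$$
3. If $B\sum_\iota\|Ru_\iota\|^2>1$, replace $\Gamma$ by $\Gamma+B\sum_\iota u_\iota u_\iota^\top$ and return to step 2.
4. Return the function $\chi_s(z)=1/(1+\|\psi(z)\|^2_{\Gamma^{-1}})$.

The value $\chi_s(z)$ is a soft indicator that $\psi(z)$ lies in the ellipsoid defined by $\Gamma$.

To see why it is useful, let $\theta$ be the unknown parameter of the comparator's action values at level $h$. Each $\theta^\top u_\iota$ estimates a difference of true action values, so this component of $u_\iota$ is reliable. If the action at $s$ is irrelevant, every $u_\iota$ is nearly orthogonal to $\theta$. The ellipsoid then excludes every $z$ for which $|\theta^\top\psi(z)|$ is not tiny. If the action at $s$ does affect such states, the loop continues until the ellipsoid captures that effect.

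**Certified bonus.** A trial guesses the level, the actions and the anchors. It then uses the certificate as a reward.

**Algorithm 3: One trial for level $h$**

1. Draw $j$ uniformly from $\{0,\dots,h-1\}$. If $j=0$, return $\mathsf u$.
2. Draw two ordered pairs of distinct actions, $(a,a')$ and $(e,e')$, uniformly.
3. Draw states $z_0,z_1$ from $\rho_h/|\Pi|$ and $s_0$ from $\rho_j/|\Pi_j|$, independently.
4. Set $U=T_h(z_1;e,e')\setminus\mathcal K_h$ and $T=T_j(s_0;a,a')$. Collect the data for (2).
5. Return the output of OPTIMIZE for the reward $b(s)=\mathbf 1_T(s)\,\chi_s(z_0)$.

Algorithm 2 is run only at the sampled states where $b$ must be evaluated.

## 4 Main Result

Let $\mathcal L(w,\rho,q)=\mathbb E_{(s,a)\sim\rho}(\phi(s,a)^\top w-q(s,a))^2$.

**Definition 2 (Reward-only transfer error).** A set of states $\mathcal G$ is *$(\eta,W)$-transferable* if the following holds. For every level $h$, policy $\pi$ and distribution $\rho$ on $\mathcal S_h\times\mathcal A$, there is a vector $w$ with $\|w\|\le W$ such that
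$$\mathcal L(w,\rho,Q_h^\pi)\le\min_v\mathcal L(v,\rho,Q_h^\pi)+\eta^2$$
and
$$|\phi(s,a)^\top w-Q_h^\pi(s,a)|\le\eta\quad\text{for all }s\in\mathcal G\cap\mathcal S_h,\ a\in\mathcal A.$$

Only the true reward appears in this definition, and the fit may be poor outside $\mathcal G$.

For a comparator policy $\tilde\pi$, define the spread at $s\in\mathcal S_h$ by
$$\mathrm{sp}(s)=\max_{a,a'}\big(Q_h^{\tilde\pi}(s,a)-Q_h^{\tilde\pi}(s,a')\big).$$
Let $\mathrm{Exit}_\Delta(\tilde\pi,\mathcal G)$ be the supremum of $\mathbb P_\pi(\exists h:s_h\notin\mathcal G)$ over policies $\pi$ that agree with $\tilde\pi$ wherever $\mathrm{sp}(s)>\Delta$. These policies may deviate only at states where all actions are nearly tied.

**Theorem 3 (Analysis of CAPE).** *There is an absolute constant $c_0$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $W\ge1$, and set*
$$N=\frac{2dHAW}{\epsilon},\qquad\lambda=N^{-c_0},\qquad\Delta=\frac{\epsilon}{4H}.$$
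*Fix any $(\sqrt\lambda,W)$-transferable set $\mathcal G$ and any comparator $\tilde\pi$, both unknown to the learner. With probability at least $1-\delta$, CAPE returns a policy $\hat\pi$ satisfying*
$$V^{\tilde\pi}-V^{\hat\pi}\le\epsilon+\mathrm{Exit}_\Delta(\tilde\pi,\mathcal G).$$
*It uses $\mathrm{poly}(N,\log(1/\delta))$ episodes and arithmetic operations, counting a square root as one operation.*

**Efficient learning under $Q^\pi$-realizability.** Suppose every $Q_h^\pi$ is uniformly within $\sqrt\lambda$ of a linear function whose parameter has norm at most $W$. That parameter satisfies Definition 2 with $\mathcal G$ equal to the whole state space. The exit term vanishes, and Theorem 1 follows. Features of norm at most one can be padded to unit norm with one extra coordinate.

**Weaker assumptions than global realizability.** The algorithms of Weisz et al. (2023) and Mhammedi (2024) assume realizability at every state. Theorem 3 does not. For example, take one-hot features of (cluster, action) pairs, and let $\mathcal G$ be the union of the clusters on which every $Q^\pi(\cdot,a)$ is constant. Cluster averages show that $\mathcal G$ is $(0,\sqrt d)$-transferable, however the other clusters behave. The same reasoning covers a realizable linear part combined with an arbitrary aggregated part on separate coordinates.

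**Comparison with PC-PG and COPOE.** We remove the bonuses from the assumption. In exchange, Definition 2 ranges over all policies and fitting distributions, whereas their conditions concern their own iterates. The assumptions are therefore not nested. Their guarantees are for discounted MDPs, and they tolerate larger approximation errors. They do not cover $Q^\pi$-realizability.

## 5 Technical Analysis

We state the main steps here and prove the lemmas in Appendices C and D.

**Notation.** A quantity is *moderate* if it is at most $c(N\log(1/\lambda))^c$, where $c$ is an absolute constant that does not depend on $c_0$. It is *negligible* if its magnitude is at most $\sqrt\lambda$ times a moderate quantity. We write $\approx$, $\lessapprox$ and $\gtrapprox$ for relations that hold up to a negligible additive term, uniformly over their arguments.

All parameters other than $\lambda,n,J$ are moderate, as are their reciprocals. The proof makes finitely many comparisons between a negligible quantity and the reciprocal of a moderate one. We take $c_0$ large enough that the former is always smaller.

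The lemmas assume that the empirical averages computed so far are *accurate*, in the sense of Appendix A. This holds throughout the run with probability at least $1-\delta/2$.

### 5.1 Performance decomposition

Let $\mathcal Q_h$ be the set of finite combinations $\sum_ic_iQ_h^{\pi_i}$ with $\sum_i|c_i|\le1$. Call a function $f$ on $\mathcal S_h$ *admissible* if there is a moderate $m$ such that $P_j^\pi f\in m\mathcal Q_j$ for all $j<h$ and all $\pi$. The first lemma is a version of the observation of Weisz et al. (2023).

**Lemma 4 (Admissible functions).** *Let $q\in\mathcal Q_h$ and $f(s)=c(s)(q(s,a)-q(s,a'))$, where $|c(s)|\le1$. Then $P_j^\pi f\in2\mathcal Q_j$ for all $j<h$ and all $\pi$.*

For a level $h$, let $w_h(F)=\Sigma_h^{-1}\int\phi F\,d\rho_h$. Call an anchor $s_0$ *sound* for $a,a'$ if $s_0\in\mathcal G$ and $\|\phi(s_0,c)\|_{\Sigma_h^{-1}}\le K$ for both $c\in\{a,a'\}$.

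**Lemma 5 (Regression).** *For every bounded $F$, we have $\|w_h(F)\|_{\Sigma_h}\le\sqrt{\rho_h(F^2)}$. For every $q\in\mathcal Q_h$:*

1. *There is a vector $\theta$ with $\|\theta\|\le W$ and $\|w_h(q)-\theta\|_{\Sigma_h}\approx0$.*
2. *$\phi(s,a)^\top w_h(q)\approx q(s,a)$ whenever $s\in\mathcal G$ and $\|\phi(s,a)\|_{\Sigma_h^{-1}}\le K$.*
3. *The same approximation holds on $T_h(s_0;a,a')\times\{a,a'\}$ whenever $s_0$ is sound.*

We compare the learner with a *reference process*, defined as follows.

- It stops if it reaches a state outside $\mathcal G$.
- It stops if it reaches a state $s\notin\mathcal K_h$ with $\mathrm{sp}(s)>\Delta$.
- Otherwise it follows $\tilde\pi$ on $\mathcal K_h$ and acts uniformly outside $\mathcal K_h$.

Let $\sigma_h$ be the sub-probability law of $s_h$ on the event that the process has not stopped before level $h$. It depends only on the sets frozen at earlier levels. The reference process and the learner act identically on the unknown states where the process continues. This keeps errors from compounding across levels.

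**Lemma 6 (Optimization).** *If $b:\mathcal S_j\to[0,1]$ is uniformly within a negligible amount of an admissible function, OPTIMIZE returns $\hat\pi$ with $\mathbb E_{\hat\pi}b(s_j)\gtrapprox\sigma_j(b)$. For the true reward, $V^{\hat\pi}\gtrapprox V^\circ$, where $V^\circ$ is the expected reward collected by the reference process.*

**Lemma 7 (Coverage).** *Let $f:\mathcal S_h\to[0,1]$ be admissible. For $j<h$ and $s\in\mathcal K_j\cap\mathcal G$,*
$$P_j^{\mathsf u}f(s,a)\lessapprox\sqrt{\rho_h(f)}.$$
*Moreover, $\sigma_h(f)\lessapprox H\sqrt{\rho_h(f)}$. Both bounds hold at every stage of the construction of $\rho_h$.*

### 5.2 Certified bonuses

**Lemma 8 (Localization).** *Let $S\subseteq\mathcal G\cap\mathcal S_h$ satisfy $\sigma_h(S)\ge p\ge\gamma/A^2$. Suppose some $q\in\mathcal Q_h$ has $q(s,a)-q(s,a')\ge\gamma$ on $S$. Then, with probability at least the reciprocal of a moderate quantity, an anchor $s_0$ drawn from the cover is sound and satisfies*
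$$\sigma_h\big(S\cap T_h(s_0;a,a')\big)\ge\frac{p}{8d^2}.$$

Now consider a trial, and define
$$\alpha(z)=\tfrac12\big(Q_h^{\tilde\pi}(z,e)-Q_h^{\tilde\pi}(z,e')\big),$$
$$\nu_s(F)=P_j^{\mathsf u}(\mathbf 1_UF)(s,a)-P_j^{\mathsf u}(\mathbf 1_UF)(s,a'),\qquad r(s)=\sup_{|g|\le1}|\nu_s(\alpha g)|.$$
The functional $\nu_s$ is the true effect that $\hat\nu_s$ estimates. The number $r(s)\le1$ measures how much the choice between $a$ and $a'$ matters for the target set.

**Lemma 9 (Certificate).** *Algorithm 2 always stops after fewer than $L$ updates. If $z_1$ and $s_0$ are sound, then for every $s\in T$:*

1. *(Soundness) $\alpha(z)^2\chi_s(z)\lessapprox BLd^3\,r(s)$ for every $z\in U$.*
2. *(Completeness) $\nu_s(\alpha^2\chi_s)\gtrapprox\nu_s(\alpha^2)-\gamma/4$.*

Soundness makes the bonus admissible, up to negligible error, when $|\alpha(z_0)|$ is not small. Completeness shows that the certificate retains the effect of the action. Together they give the main step.

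**Proposition 10 (Progress).** *Suppose the current set $\mathcal K_h$ satisfies*
$$\sigma_h\{s\in\mathcal G\setminus\mathcal K_h:\mathrm{sp}(s)>\Delta\}\ge\Delta.\tag{3}$$
*Then, with probability at least the reciprocal of a moderate quantity, one trial returns a policy $\pi$ with $\mathbb P_\pi(s_h\notin\mathcal K_h)\ge4\omega$.*

The threshold $\omega$ does not depend on the size of the cover. The usual potential argument therefore applies.

**Lemma 11 (Size of the cover).** *At most $8Ad\ell/\omega$ policies are added at each level, where $\ell=\log_2(1/\lambda)$. In particular, the algorithm does not abort.*

### 5.3 Complexity analysis (Proof of Theorem 3)

Step 2(b) of Algorithm 1 is executed at most $M+H$ times. Whenever (3) holds, Proposition 10 shows that all $J$ trials fail with probability at most $(\delta/2)^{1/(\lambda m)}$, for some moderate $m$. The sum of these probabilities is at most $\delta/2$.

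A successful candidate passes the test in step 2(c), because its empirical frequency is within $\lambda^2\le\omega$ of its mean. Hence, with probability at least $1-\delta$, all averages are accurate and (3) is false for every frozen $\mathcal K_h$.

On this event, the reference process stops at an unknown state of $\mathcal G$ with probability at most $H\Delta$. Until it stops, it follows a policy that differs from $\tilde\pi$ only where $\mathrm{sp}(s)\le\Delta$. It therefore stops outside $\mathcal G$ with probability at most $\mathrm{Exit}_\Delta(\tilde\pi,\mathcal G)$.

At every state where the process continues, its action distribution loses at most $\Delta$ in $Q^{\tilde\pi}$ relative to $\tilde\pi$. Stopping loses at most $1$. Telescoping the value function of $\tilde\pi$ along the process gives
$$V^{\tilde\pi}\le V^\circ+H\Delta+\mathbb P(\text{stop})\le V^\circ+\frac\epsilon2+\mathrm{Exit}_\Delta(\tilde\pi,\mathcal G).$$
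Lemma 6 gives $V^\circ\le V^{\hat\pi}+\epsilon/2$, which proves the performance bound.

The run uses $O((M+H)JHn)$ episodes. Each evaluation of a bonus makes at most $L$ passes over $n$ samples and performs linear algebra of size polynomial in $d$. All these quantities are polynomial in $N$ and $\log(1/\delta)$. ∎

## 6 Discussion

Efficient exploration does not require a linear model of the dynamics, or features that predict arbitrary bonuses. The learner can restrict itself to bonuses that its features provably do predict, and these suffice to build a cover.

Several questions remain. Our bound is polynomial in $A$ and $W$, while the inefficient algorithm of Weisz et al. (2023) has a much milder dependence on both. The rate in $\epsilon$ is far from $1/\epsilon^2$, and the tolerated error $\sqrt\lambda$ is a small inverse polynomial. We also do not know whether the deviations at near-ties can be removed from the exit term.

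## Appendix A. Parameters and Concentration

The quantities $N$, $\lambda$ and $\Delta$ are defined in Theorem 3, and $\ell=\log_2(1/\lambda)$.

| Symbol | Value | Symbol | Value |
|---|---|---|---|
| $\gamma$ | $\Delta^3/(128HA^2d^2)$ | $\omega$ | $\gamma\xi/(32A^3d^2\Lambda)$ |
| $\xi$ | $\gamma^2/(10d)$ | $M$ | $2+\lceil8HAd\ell/\omega\rceil$ |
| $B$ | $16dW^4/\gamma^2$ | $K$ | $4HA^2\sqrt{Ad}/\gamma$ |
| $L$ | $\lceil5d\ell\rceil$ | $\tau$ | $1/(2d(M+1))$ |
| $\Lambda$ | $BLd^3/\xi$ | $n$ | $\lceil\lambda^{-6}\log(2/\delta)\rceil$ |
| | | $J$ | $\lceil\lambda^{-1}\log(2/\delta)\rceil$ |

Each batch of $n$ episodes is drawn independently given the past. A batch is *accurate* if its averages are within $\lambda^2/M$ of their conditional means, in Euclidean or Frobenius norm. The averages in question are:

- the feature covariance in (1);
- the vector $\frac1n\sum_t\phi_tY_t$ in OPTIMIZE;
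- the frequency in step 2(c) of Algorithm 1;
- in a trial, the vectors $\frac1n\sum_t\phi_t\mathbf 1_U(z_t)F(z_t)$ for every $F\in\mathcal F$.

Here $\mathcal F$ consists of the functions $\psi_{k'}g_\iota$ and $\psi_k\psi_l\|y\|^2/(1+\|y\|^2)$, over all indices and all matrices $R$ with $\|R\|\le\lambda^{-1/2}$.

All summands have coordinates in $[-1,1]$. The functions in $\mathcal F$ are $1$-Lipschitz in $R$ for the operator norm. A net of radius $\lambda^2/(3dM)$ for $R$ has moderate logarithmic size.

By Hoeffding's inequality and a union bound over this net, a batch is inaccurate with probability at most $e^m(\delta/2)^{1/\lambda}$, for a moderate $m$. The number of batches is $J$ times a moderate quantity. For large $c_0$, all batches are therefore accurate with probability at least $1-\delta/2$.

Accuracy has two consequences that we use repeatedly. First,
$$\Sigma_h=\int\phi\phi^\top d\rho_h+D,\qquad\tfrac\lambda2I\preceq D\preceq2\lambda I.\tag{4}$$
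Second, $\|\Sigma_h^{-1}\|\le1/\lambda$, so each estimated regression vector is within $\lambda$ of the corresponding vector $w_h(\cdot)$.

## Appendix B. Additional Related Literature

The sample complexity of policy optimization in linear MDPs has improved since COPOE (Liu et al., 2023; Sherman et al., 2024). Those analyses use linear transitions. Li and Yang (2023) allow average misspecification, but assume that the backup of every bounded function can be approximated.

Under linear Bellman completeness, Golowich and Moitra (2024) obtained efficient exploration for a constant number of actions. They design bonuses with linear backups, a goal that we share. The recent paper arXiv:2612.08768 gives a further efficient algorithm for that model. Bellman completeness is not implied by $Q^\pi$-realizability. Zheng (2026) gives an efficient *offline* algorithm under $Q^\pi$-realizability, assuming data that cover all policies.

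Our reference process is related to the absorbing MDP of PC-PG and the truncated policies of Mhammedi et al. (2023). The name "admissible" and the idea behind Lemma 4 come from Weisz et al. (2023). The certificate and the use of anchors are the new ingredients here.

## Appendix C. Regression and Optimization

**Proof of Lemma 4.** By linearity, it suffices to treat $q=Q_h^{\pi'}$. Define two policies $\pi_+$ and $\pi_-$ that follow $\pi$ before level $h$ and follow $\pi'$ after it. At level $h$, the policy $\pi_\pm$ plays $a$ with probability $(1\pm c(s))/2$ and plays $a'$ otherwise.

Their state values at level $h$ differ by $f$, and their expected rewards before level $h$ agree. Thus $P_j^\pi f=Q_j^{\pi_+}-Q_j^{\pi_-}$. ∎

**Proof of Lemma 5.** Drop the level index and write $\Sigma_\rho=\int\phi\phi^\top d\rho$. For any vector $v$, Cauchy–Schwarz gives
$$v^\top\int\phi F\,d\rho\le\|v\|_\Sigma\sqrt{\rho(F^2)}.$$
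Taking $v=w(F)$ proves the first claim.

For the numbered claims, linearity allows us to take $q=Q^\pi$. Let $\rho$ have mass at most $M+1$. Let $\theta$ be the vector that Definition 2 provides for normalized $\rho$, and let $v$ be an exact least-squares minimizer. Then
$$\int\phi q\,d\rho=\Sigma_\rho v,\qquad\|v-\theta\|_{\Sigma_\rho}\le\sqrt{\lambda(M+1)}.$$
By (4), $\Sigma(w(q)-\theta)=\Sigma_\rho(v-\theta)-D\theta$. Since $\Sigma_\rho\preceq\Sigma$ and $D\preceq\Sigma$,
$$\|w(q)-\theta\|_\Sigma\le\sqrt{\lambda(M+1)}+W\sqrt{2\lambda}.$$
This proves part 1. Part 2 follows because $|\phi^\top\theta-q|\le\sqrt\lambda$ on $\mathcal G$.

For part 3, take $c\in\{a,a'\}$, and let $x=\phi(s,c)$ and $x_0=\phi(s_0,c)$. Add a unit point mass at $(s,c)$ to $\rho$, and add $xx^\top$ to $\Sigma$. Equation (4) still holds with the same $D$. By the Sherman–Morrison formula, the regression vector changes by
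$$\frac{\Sigma^{-1}x\,\big(q(s,c)-x^\top w(q)\big)}{1+\|x\|^2_{\Sigma^{-1}}}.$$
Part 2 applies at $(s_0,c)$ both before and after this change. The inner product of the displayed vector with $x_0$ is therefore negligible. Since $|x_0^\top\Sigma^{-1}x|\ge\tau$ and $\|x\|_{\Sigma^{-1}}\le K$, the residual $q(s,c)-x^\top w(q)$ is negligible. ∎

The first claim of Lemma 5 also gives a perturbation bound. Changing a regression target by a uniformly negligible amount changes the prediction only negligibly at any feature with $\|\phi\|_{\Sigma^{-1}}\le K$.

**A performance difference inequality.** Consider either a nonnegative reward $f(s_h)$, or the true reward with $h=H+1$. Let $\pi$ be uniform outside $\mathcal K_j$ at every level $j<h$, and let $q_j$ be its action values for this reward. Let $v^\pi$ and $v^\circ$ be the expected rewards of $\pi$ and of the reference process. For the reward $f$, this means $v^\circ=\sigma_h(f)$. Then
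$$v^\circ\le v^\pi+\sum_{j<h}\int_{\mathcal K_j\cap\mathcal G}\big(q_j(s,\tilde\pi)-q_j(s,\pi)\big)\,d\sigma_j(s).\tag{5}$$

To prove (5), telescope the state values of $\pi$ along the reference process. At states in $\mathcal K_j\cap\mathcal G$, the increment is the displayed integrand. At other states where the process continues, it agrees with $\pi$, so the increment is zero. At states where it stops, the increment is nonpositive because values are nonnegative.

**Proof of Lemma 6.** At level $i$, the conditional mean of the return is the action value $q_i$ of the final policy $\hat\pi$. This holds because the later levels have already been fixed.

By hypothesis, $q_i$ is uniformly within a negligible amount of $m\mathcal Q_i$ for some moderate $m$. Lemma 5, the perturbation bound and accuracy give $\phi^\top\hat w_i\approx q_i$ on $(\mathcal K_i\cap\mathcal G)\times\mathcal A$. Since $\hat\pi$ is greedy there, each integrand in (5) is at most a negligible quantity. ∎

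**Proof of Lemma 7.** Let $q_j=P_j^{\mathsf u}f$, which takes values in $[0,1]$. The members of $\Pi_j$ are uniform from level $j$ onward, and they remain in the list. Hence
$$\rho_j(q_j^2)\le\rho_j(q_j)\le\rho_h(f).$$
For $s\in\mathcal K_j\cap\mathcal G$, Lemma 5 gives
$$q_j(s,a)\approx\phi(s,a)^\top w_j(q_j)\le\|w_j(q_j)\|_{\Sigma_j}\le\sqrt{\rho_h(f)}.$$
The list contains $\mathsf u$, so $\mathbb E_{\mathsf u}f(s_h)\le\min\{1,\rho_h(f)\}\le\sqrt{\rho_h(f)}$. Applying (5) with $\pi=\mathsf u$ proves the second bound. ∎

## Appendix D. Main Analysis

We use the following rank inequality twice. Let $(x,w)$ be a pair of bounded random vectors in $\mathbb R^m$, and let $x'$ be an independent copy of $x$. Then
$$|\mathbb E\,x^\top w|\le\sqrt{m\;\mathbb E(x'^\top w)^2}.\tag{6}$$
Indeed, let $X=\mathbb Exx^\top$. Cauchy–Schwarz bounds the left side by $\sqrt{\mathbb E\,x^\top X^\dagger x}\,\sqrt{\mathbb E\,w^\top Xw}$, and $\mathbb E\,x^\top X^\dagger x\le m$.

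### D.1 Proof of Lemma 8

By Lemma 4, the indicator of every subset of $S$ is admissible. Lemma 7 therefore applies to all these subsets.

Let $S'$ be the set of states in $S$ that are sound anchors. We have $\int\|\phi\|^2_{\Sigma_h^{-1}}d\rho_h\le d$, and the action under $\rho_h$ is uniform. Thus $\rho_h(S\setminus S')\le Ad/K^2$. Lemma 7 gives
$$\sigma_h(S\setminus S')\lessapprox H\sqrt{Ad}/K\le p/4,$$
so $\sigma_h(S')\ge p/2$.

Let $\bar\sigma$ be $\sigma_h$ conditioned on $S'$. Normalize the vectors $\Sigma_h^{-1/2}\phi(s,a)$ and $\Sigma_h^{-1/2}\phi(s,a')$ to unit length, and let $x(s)\in\mathbb R^{d^2}$ be their tensor product. For independent $s,s_0\sim\bar\sigma$, inequality (6) gives $\mathbb E\langle x(s),x(s_0)\rangle^2\ge1/d^2$. It follows that
$$\mathbb P\big(|\langle x(s),x(s_0)\rangle|\ge1/(2d)\big)\ge\frac{3}{4d^2}.$$

On this event, each of the two cosines has magnitude at least $1/(2d)$. Every feature satisfies $\|\phi\|^2_{\Sigma_h^{-1}}\ge1/(M+1)$, so the event implies $s\in T_h(s_0;a,a')$. Consequently, the set
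$$S_0=\big\{s_0\in S':\bar\sigma(T_h(s_0;a,a'))\ge1/(4d^2)\big\}$$
has $\bar\sigma(S_0)\ge1/(2d^2)$.

Every anchor in $S_0$ has the required properties. Also $\sigma_h(S_0)\ge p/(4d^2)$, so Lemma 7 gives $\rho_h(S_0)\ge(p/(8d^2H))^2$. The anchor lands in $S_0$ with probability at least $\rho_h(S_0)/M$. ∎

### D.2 Proof of Lemma 9

**Termination.** Equation (2) gives $\|u_\iota\|\le2M/\lambda$. Each update therefore adds a matrix of norm at most $4Bd^3M^2/\lambda^2\le\lambda^{-3}$. Each update also more than doubles $\det\Gamma$. After $L$ updates we would have
$$2^L\le(1+L\lambda^{-4})^d<\lambda^{-5d},$$
which contradicts the choice of $L$.

**Reliable components.** Apply Lemma 5 at level $h$ to $Q_h^{\tilde\pi}$, with the sound anchor $z_1$. Parts 1 and 3 give a vector $\theta$ with $\|\theta\|\le W$ such that
$$\theta^\top\psi(z)\approx\alpha(z)\qquad\text{for all }z\in U.\tag{7}$$

For every $g$ with $|g|\le1$, Lemma 4 shows that
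$$q_g:=P_j^{\mathsf u}(\mathbf 1_U\alpha g)\in\mathcal Q_j.$$
Since $s_0$ is sound, part 3 of Lemma 5 gives, for all $s\in T$,
$$\nu_s(\alpha g)=q_g(s,a)-q_g(s,a')\approx\big(\phi(s,a)-\phi(s,a')\big)^\top w_j(q_g).\tag{8}$$

Combine (7) and (8) with accuracy and the perturbation bound. For every $s\in T$ and every matrix $R$ arising in Algorithm 2, we obtain
$$\theta^\top u_\iota\approx\nu_s(\alpha g_\iota),\qquad\theta^\top\hat\nu_s\big(\psi\psi^\top(1-\chi_s)\big)\theta\approx\nu_s\big(\alpha^2(1-\chi_s)\big).\tag{9}$$
The second relation uses (8) with $g=\alpha(1-\chi_s)$. Accuracy is uniform over $R$, so the dependence of $R$ on the data causes no difficulty.

**Soundness.** Since $|g_\iota|\le1$, the first relation in (9) gives $|\theta^\top u_\iota|\lessapprox r(s)$. Summing over the updates,
$$\theta^\top\Gamma\theta\lessapprox BLd^3r(s)^2\le BLd^3r(s).$$
Cauchy–Schwarz gives
$$(\theta^\top\psi(z))^2\chi_s(z)\le\theta^\top\Gamma\theta\;\frac{\|\psi(z)\|^2_{\Gamma^{-1}}}{1+\|\psi(z)\|^2_{\Gamma^{-1}}}\le\theta^\top\Gamma\theta.$$
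Together with (7), this proves part 1.

**Completeness.** Consider the final iteration, and let $E=\hat\nu_s(\psi\psi^\top(1-\chi_s))$. We have $\psi_k\psi_l(1-\chi_s)=\sum_iy_ig_{ikl}$, so
$$E_{kl}=\sum_i(Ru_{ikl})_i.$$
The stopping rule now gives
$$\|E\|_F^2\le d\sum_\iota\|Ru_\iota\|^2\le d/B.$$
Hence $|\theta^\top E\theta|\le W^2\sqrt{d/B}=\gamma/4$. The second relation in (9) proves part 2. ∎

### D.3 Proof of Proposition 10

The random choices of a trial are independent, so we may reveal them in a convenient order. We call a conditional probability *sufficient* if its reciprocal is moderate. We show that each of a constant number of choices succeeds with sufficient probability. The probability that one of the trial's own batches is inaccurate is far smaller, and we discard that event.

**Step 1: the target set.** By (3), there are a pair $(e,e')$ and a set $S\subseteq\mathcal G\setminus\mathcal K_h$ such that $\sigma_h(S)\ge\Delta/A^2$ and $\alpha\ge\Delta/2$ on $S$. By Lemma 8, with sufficient probability the trial draws this pair and a sound anchor $z_1$ with
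$$\sigma_h(S\cap U)\ge\frac{\Delta}{8A^2d^2}.$$
For $f=\mathbf 1_U\alpha^2$, this implies $\sigma_h(f)\ge4H\gamma$.

If $\mathbb E_{\mathsf u}f(s_h)\ge2H\gamma$, then the uniform policy reaches $U$ with probability at least $2H\gamma\ge4\omega$. In that case, drawing $j=0$ succeeds. Assume from now on that $\mathbb E_{\mathsf u}f(s_h)<2H\gamma$.

**Step 2: a level where the action matters.** Apply (5) with $\pi=\mathsf u$. For some $j<h$, the corresponding integral is at least $2\gamma$. Its integrand is at most $1$, so the integrand is at least $\gamma$ on a set of $\sigma_j$-mass at least $\gamma$.

There are therefore a pair $(a,a')$ and a set $S_j\subseteq\mathcal K_j\cap\mathcal G$ such that
$$\sigma_j(S_j)\ge\gamma/A^2,\qquad\nu_s(\alpha^2)\ge\gamma\quad\text{for }s\in S_j.$$
Since $P_j^{\mathsf u}f\in\mathcal Q_j$, Lemma 8 applies at level $j$. With sufficient probability, the trial draws this level, this pair and a sound anchor $s_0$ with
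$$\sigma_j(S_j\cap T)\ge p_*:=\frac{\gamma}{8A^2d^2}.$$
Now reveal the data for (2). This fixes all the functions $\chi_s$.

**Step 3: one anchor serves many states.** For $s,s'\in S_j\cap T$, define
$$m(s',s)=P_j^{\mathsf u}(\mathbf 1_U\alpha^2\chi_s)(s',a)\in[0,1].$$
Completeness gives $m(s,s)\ge\nu_s(\alpha^2\chi_s)\ge\gamma/2$. For fixed $s$, the function $P_j^{\mathsf u}(\mathbf 1_U\alpha^2\chi_s)$ belongs to $\mathcal Q_j$. By Lemma 5, there is a vector $w_s$ such that $m(s',s)\approx\phi(s',a)^\top w_s$.

Draw $s$ and $s'$ independently from $\sigma_j$ conditioned on $S_j\cap T$. Inequality (6) gives $\mathbb E\,m(s',s)^2\gtrapprox\gamma^2/(4d)$. Hence
$$\mathbb E\,m(s',s)\ge\mathbb E\,m(s',s)^2\ge\frac{\gamma^2}{5d}=2\xi.$$

Define
$$\bar\chi(z)=\mathbb E_s\chi_s(z),\qquad Z=\{z\in U:\alpha(z)^2\bar\chi(z)\ge\xi\}.$$
The last inequality says that $\mathbb E_{s'}P_j^{\mathsf u}(\mathbf 1_U\alpha^2\bar\chi)(s',a)\ge2\xi$. Since $\alpha^2\bar\chi\le1$, it follows that
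$$\mathbb E_{s'}P_j^{\mathsf u}\mathbf 1_Z(s',a)\ge\xi.$$
We have $|\alpha|\ge\sqrt\xi$ on $Z$, so $\mathbf 1_Z$ is admissible by Lemma 4. The first bound of Lemma 7 then gives $\rho_h(Z)\ge\xi^2/4$. Thus $z_0\in Z$ with sufficient probability. On this event,
$$\alpha(z_0)^2\ge\xi,\qquad\sigma_j(b)\ge p_*\bar\chi(z_0)\ge p_*\xi.\tag{10}$$

**Step 4: the bonus is nearly admissible.** Soundness and (10) give
$$b(s)\lessapprox\Lambda\,\mathbf 1_T(s)\,r(s)\qquad\text{for all }s\in\mathcal S_j.\tag{11}$$

Every bounded subset of $\mathbb R^d$ contains at most $d$ vectors that express all its members with coefficients in $[-2,2]$. This is the approximate barycentric spanner of Awerbuch and Kleinberg (2008). It is obtained by choosing a basis of the span whose determinant has at least half the supremal magnitude.

Apply this fact to $\{w_j(q_g):|g|\le1\}$, and let $q^1,\dots,q^{d'}\in\mathcal Q_j$ be the corresponding functions. This spanner is used only in the analysis. By (8), for $s\in T$,
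$$r(s)\lessapprox2\sum_{i\le d'}|q^i(s,a)-q^i(s,a')|.$$
Thus $b$ is uniformly within a negligible amount of
$$b'(s)=\min\Big\{b(s),\ 2\Lambda\sum_{i\le d'}|q^i(s,a)-q^i(s,a')|\Big\}.$$
We can write $b'(s)=\sum_ic_i(s)(q^i(s,a)-q^i(s,a'))$ with $|c_i(s)|\le2\Lambda$. Lemma 4 shows that $b'$ is admissible.

**Step 5: optimizing the bonus explores.** By Lemma 6 and (10), the returned policy $\pi$ satisfies $\mathbb E_\pi b(s_j)\gtrapprox p_*\xi$. Since $|\alpha|\le1/2$ and $a\ne a'$,
$$r(s)\le\tfrac12\big(P_j^{\mathsf u}\mathbf 1_U(s,a)+P_j^{\mathsf u}\mathbf 1_U(s,a')\big)\le\tfrac A2\,P_j^{\mathsf u}\mathbf 1_U(s,\mathsf u).$$
The policy $\pi$ is uniform from level $j$ onward. Combining the last bound with (11) gives
$$\mathbb P_\pi(s_h\notin\mathcal K_h)\ge\mathbb P_\pi(s_h\in U)\ge\frac{p_*\xi}{A\Lambda}=4\omega.\qquad∎$$

### D.4 Proof of Lemma 11

Let $\bar\Sigma=\lambda I+\int\phi\phi^\top d\rho_h$. By (4), $\bar\Sigma^{-1}\succeq\frac12\Sigma_h^{-1}$.

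An accepted policy $\pi$ reaches a state outside $\mathcal K_h$ with probability at least $\omega$, and it acts uniformly there. Therefore
$$\mathbb E_{d_h^\pi}\|\phi\|^2_{\bar\Sigma^{-1}}\ge\frac{\omega}{2A}.$$
Appending $\pi$ increases $\log\det\bar\Sigma$ by at least $\log(1+\omega/(2A))\ge\omega/(4A)$.

While $|\Pi|\le M$, the total increase at one level is at most $d\log(2M/\lambda)\le2d\ell$. At most $8Ad\ell/\omega$ policies are therefore added per level, and $|\Pi|\le1+8HAd\ell/\omega<M$. ∎
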